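# Exact Orthogonal Least-Squares and Matching Pursuit in Almost Linear Time on Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the cost of computing the output of Orthogonal Least-Squares (OLS), Orthogonal Matching Pursuit (OMP), and their variants that select several columns per iteration. Existing implementations spend $O(mnK)$ operations to select $K$ columns of a dense $n\times m$ dictionary. We give a randomized implementation that, on every input, makes exactly the same selections with high probability. We then prove that noise in either the dictionary or the measurements essentially removes the factor $K$.

For Gaussian dictionaries and $K$-sparse signals, the cost is $mn+nK^2$ up to logarithmic factors. This is the cost of reading the dictionary and solving one least-squares problem on a known support. The same bound holds for OMP on an arbitrary dictionary with a Gaussian perturbation of constant relative size. For OLS it holds there with an extra factor $K^\eta$, where $\eta>0$ is arbitrarily small if $m$ is a sufficiently large power of $K$. Similar bounds are proved for fixed dictionaries under Gaussian measurement noise. Finally, we show that on worst-case inputs, computing the same output is as hard as detecting a triangle in a graph.

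## 1 Introduction

Many problems in signal processing and statistics involve the linear model
$$y=Ax+\nu, \tag{1}$$
where $A\in\mathbb R^{n\times m}$ is a dictionary with $n\le m$, $x$ is sparse, and $\nu$ is noise. Two standard methods for estimating the support of $x$ are OMP [2] and OLS [3], the latter also known as forward stepwise regression. Generalized OMP (GOMP) [4], Multiple OLS [5] and Accelerated OLS (AOLS) [1] select $L$ columns at a time. Every iteration of these methods makes a pass over the whole dictionary, and these passes dominate the cost when $m$ is large. Attempts to reduce the cost fall into three groups.

1) *Recursive implementations.* Hashemi and Vikalo [1] use the orthogonality of successive residual updates to run $k$ iterations of OLS in $O(mnk)$ operations. Other implementations precompute the $m\times m$ Gram matrix [6] or speed up the least-squares update [7]. For a single signal and a wide dense dictionary, the search over the columns still costs order $mn$ per iteration.

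2) *Modified selection rules.* CoSaMP [8] and progressive stochastic greedy selection [10] recover sparse vectors from suitable measurements in nearly linear time. Hashing speeds up the search in a variant of OMP [9]. These are different estimators, and they do not in general return the sequence of models that OMP or OLS returns.

3) *Screening.* Lazy evaluation [11] reproduces the greedy choice when scores can only decrease, which is not the case for OMP or OLS. Coordinate sampling [12] finds a largest inner product at a cost governed by inverse squared gaps. With a Gaussian dictionary, $n\approx k\log m$ and a flat signal, the normalized correlations are themselves of order $\sqrt{\log m/n}$. The resulting bound then saves at most logarithmic factors.

### 1.1 Contributions

We show that the exact output of these algorithms can be computed with roughly the work of a few iterations. Algorithm 1 returns the same columns in the same order, with high probability, for every input. Only its running time depends on a model for the data.

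The table lists our bounds for selecting $K$ columns when $x$ is $K$-sparse. It omits logarithmic factors, including the logarithm of the ratio of $\|y\|$ to the stopping threshold. The factor $\mu$ comes from matrix multiplication. It is always $O(K^{0.38})$, and it is $O(K^\eta)$ for any fixed $\eta>0$ when $m\ge K^{c(\eta)}$. Bounds without $\mu$ use no fast matrix multiplication.

| Input | OMP, GOMP | OLS, AOLS |
|---|---|---|
| Arbitrary dictionary with a Gaussian perturbation of size $\sigma$ (Theorem 6) | $mn\sigma^{-2}+nK^2$ | $\mu mn\sigma^{-4}+nK^2$ |
| Gaussian dictionary (Corollary 6.1) | $mn+nK^2$ | $mn+nK^2$ |
| Fixed dictionary with sparse singular values bounded below, Gaussian noise (Theorem 7) | $mn(1+\mathrm{SNR})+nK^2$ | $\mu mn(1+\mathrm{SNR})+nK^3$ |
| Fixed restricted isometry, Gaussian noise of any level, $L=1$ (Corollary 7.1) | $mn+nK^2$ | $mn+nK^3$ |

The first row is a smoothed analysis in the sense of Spielman and Teng [13]. It allows highly coherent dictionaries, covers AOLS on the hybrid dictionaries tested in [1], and holds for all sparse $x$ simultaneously. To our knowledge, no nearly linear bound for the exact output was previously known, even for Gaussian dictionaries. Theorem 8 complements these results with a reduction from triangle detection for worst-case inputs.

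The argument has two parts. First, orthogonality of the residual updates lets us track all normalized correlations to accuracy $\tau$ with about $m(n+\tau^{-2})$ operations per halving of the residual, however many iterations the halving takes. Second, at accuracy slightly below $n^{-1/2}$, noise leaves only about $K$ columns undecided, and these are evaluated exactly. The difficulty in the second part is that the greedy path depends on the noise. We prove two bounds on near-ties whose failure probabilities are small enough to cover all paths at once.

Several ideas are borrowed. Beier and Vöcking [14] obtain exact solutions of perturbed discrete problems from low-precision computation and a bound on near-ties. Sampling differences of iterates appears in [16], and sketching over dyadic time intervals is used in interior-point methods [17]. We also use the fast sketch of Ailon and Chazelle [15], Maurey's sampling argument [18], and the best-first order of [11].

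### 1.2 Organization

Section 2 fixes notation and the selection rules. Section 3 presents the algorithm, and Section 4 bounds its running time on noisy data. Section 5 treats worst-case inputs, and Section 6 concludes. The lemmas are proved in the appendices.

## 2 Preliminaries

### 2.1 Notation

The columns of $A$ are $a_j$, and $A_S$ is the submatrix indexed by $S$. Norms are Euclidean. We count exact real arithmetic operations, including comparisons and square roots. The notation $\tilde O$ hides powers of $\log m$. "With high probability" means with probability $1-O(m^{-2})$, and $m$ is assumed to exceed an absolute constant.

Let $\mu\ge1$ be such that, for all $p\le K+1$, we can multiply a $p\times p$ matrix by a $p\times m$ matrix in $\mu pm$ operations. By [19] we may take $\mu=O(K^{0.38})$. Lotti and Romani [20] proved that for every $\eta>0$ there is a $c$ such that a $p\times p$ by $p\times p^c$ product takes $O(p^{c+1+\eta})$ operations. Hence $\mu=O(K^\eta)$ when $m\ge K^c$.

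### 2.2 The Selection Rules

The inputs are $A$, $y$, a stopping threshold $r_{\min}\ge0$, and integers $k,L$ with $K=kL\le n/2$. Let $S_0=\emptyset$. Write $P_t^\perp$ for the projection onto the orthogonal complement of the span of $A_{S_t}$, and put $r_t=P_t^\perp y$. While $t<k$ and $\|r_t\|>r_{\min}$, iteration $t$ adds the $L$ unselected indices of largest score. Ties are broken by index.

GOMP uses the score $|a_j^\top r_t|$, and AOLS uses $|a_j^\top r_t|/\|P_t^\perp a_j\|$. For $L=1$ these are OMP and OLS. Suppressing $t$, define
$$\alpha_j=\frac{|a_j^\top r_t|}{\|r_t\|},\qquad 
\beta_j=\begin{cases}\operatorname{dist}\big(a_j,\operatorname{span}(y,A_{S_t})\big)&\text{for AOLS},\\ 1&\text{for GOMP}.\end{cases}$$
For AOLS we have $\|P_t^\perp a_j\|^2=\alpha_j^2+\beta_j^2$. Both methods therefore rank the columns by $\rho_j=\alpha_j/\beta_j$, where $0/0=0$ and $\alpha/0=\infty$ for $\alpha>0$. Let $\theta_t$ be the $L$-th largest $\rho_j$ over $j\notin S_t$.

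The residual updates are orthogonal, as in the recursion of [1]. For $e\le t$,
$$P_t^\perp r_e=r_t,\qquad \|r_e-r_t\|^2=\|r_e\|^2-\|r_t\|^2. \tag{2}$$
For AOLS, adding the best column alone shows that
$$\|r_{t+1}\|^2\le \|r_t\|^2\big/\big(1+\max_j\rho_j^2\big). \tag{3}$$

We split the iterations into consecutive *epochs*. An epoch starting at $e$ contains all iterations $t\ge e$ with $\|r_t\|\ge\|r_e\|/2$. The number of epochs satisfies
$$E\le\min\{k,\ 1+\log_2(\|y\|/r_{\min})\}.$$

## 3 A Screening Scheme for Exact Selection

To accommodate hybrid dictionaries, the algorithm may be given a unit vector $f$ along which the columns are large. Otherwise we set $f=0$. Write $a_j=w_jf+b_j$ with $w_j=f^\top a_j$. A common rescaling of the columns does not affect the selections, so we assume $\|b_j\|\le1$.

The next two procedures follow the run of Section 2.2 online. Both lemmas are proved in Appendix A.

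**Lemma 1.** *Let $\tau>0$. A randomized procedure returns numbers $\hat\alpha_j$ in every iteration such that, with high probability, $|\hat\alpha_j-\alpha_j|\le\tau$ for all $j$ and $t$. Its total cost is $\tilde O(Em(n+\tau^{-2}))$.*

**Lemma 2.** *For AOLS, a randomized procedure answers up to two queries per iteration. A query is an accuracy $\epsilon\in[0,1]$, possibly depending on earlier answers. The answer is an interval $[\beta_j^-,\beta_j^+]$ for each $j$. With high probability, every interval contains $\beta_j$, and*
$$|\beta_j^\pm-\beta_j|\le10\epsilon/\lambda\quad\text{whenever }0<\lambda\le\min\{1,\beta_j\}.$$
*For queries $\epsilon_1,\epsilon_2,\dots$, the cost is $\tilde O(mn+nK^2)$ plus*
$$\tilde O\Big(\mu m\big(K+\textstyle\sum_i\min\{n,\epsilon_i^{-2}\}\big)\Big).$$
*With classical matrix multiplication, the last term may be replaced by $\tilde O(mK\max_i\epsilon_i^{-2})$.*

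---

**Algorithm 1: Screened AOLS**

**Input:** $A,y,k,L,r_{\min},f$ and parameters $\tau>0$, $\lambda\in(0,1]$, $\kappa\in(0,\infty]$.

**Initialize:** $t=0$, $S_0=\emptyset$, $r_0=y$.

**While** $t<k$ and $\|r_t\|>r_{\min}$:

1. Obtain the $\hat\alpha_j$ from Lemma 1.
2. Query Lemma 2 with accuracy $\lambda^2/20$. Set $\hat\kappa=\min\{\kappa,\ \max_{j\notin S_t}(\hat\alpha_j-\tau)_+/\beta_j^+\}$.
3. Query it with accuracy $\min\{\lambda^2,\tau\lambda/\hat\kappa\}/20$. Set $U_j=(\hat\alpha_j+\tau)/\beta_j^-$.
4. Compute $\rho_j$ exactly for $j\notin S_t$, in decreasing order of $U_j$. Stop when $L$ computed values are strictly larger than the next $U_j$, or when no column remains.
5. Add the $L$ best of these columns, update the residual, and increase $t$.

**Output:** the selected columns and their least-squares coefficients.

For GOMP, omit steps 2 and 3, and take $U_j=\hat\alpha_j+\tau$ and $\kappa=\infty$.

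---

Define the *contenders* of iteration $t$ by
$$\mathcal C_t=\{j\notin S_t:\ \beta_j<\lambda,\ \text{ or }\ \alpha_j>\kappa\beta_j,\ \text{ or }\ \alpha_j+8\tau\ge\theta_t\beta_j\}. \tag{4}$$
These sets depend on the input and the parameters, but not on the random choices of the algorithm.

**Theorem 3.** *For every input and all parameters, with high probability Algorithm 1 makes exactly the selections of Section 2.2. For GOMP its cost is*
$$\tilde O\Big(Em(n+\tau^{-2})+nK^2+n\sum_t|\mathcal C_t|\Big).$$
*For AOLS its cost is*
$$\tilde O\Big(Em(n+\tau^{-2})+nK^2+nK\,\Big|\bigcup_t\mathcal C_t\Big|+R\Big),$$
*where $R$ may be taken to be either of*
$$R_1=\mu m\big(k\lambda^{-4}+En+E(\tau\lambda)^{-2}\big),\qquad R_2=mK\big(\lambda^{-4}+\kappa^2(\tau\lambda)^{-2}\big).$$
*The bound $R_2$ uses only classical matrix multiplication.*

*Proof.* Work on the events of Lemmas 1 and 2, and suppose the first $t$ iterations were correct. Then $U_j\ge\rho_j$ for all $j$. Fewer than $L$ scores exceed $\theta_t$, so step 4 cannot stop before a column with $U_j\ge\theta_t$. It does stop before the first column with $U_j<\theta_t$, since all scores of at least $\theta_t$ have been computed by then. Thus it evaluates precisely the columns with $U_j\ge\theta_t$, and iteration $t$ is correct.

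We next show that only contenders are evaluated. For GOMP this follows from $U_j\le\alpha_j+2\tau$. For AOLS, take an unselected $j\notin\mathcal C_t$, so that $\beta_j\ge\lambda$ and $\alpha_j\le\kappa\beta_j$. The first query gives $\beta_j^+\le\frac32\beta_j$. Whichever term attains the minimum in step 2,
$$\alpha_j+2\tau\le\tfrac32\hat\kappa\beta_j+4\tau.$$
The second query gives $\beta_j-\beta_j^-\le\delta:=\frac12\min\{\beta_j,\tau/\hat\kappa\}$. Hence
$$\beta_jU_j\le(\alpha_j+2\tau)\Big(1+\frac{2\delta}{\beta_j}\Big)\le\alpha_j+2\tau+\tfrac32\tau+4\tau<\theta_t\beta_j,$$
and $j$ is not evaluated.

An exact $\alpha_j$ costs $O(n)$. To compute $\beta_j$, maintain nested orthonormal bases of $\operatorname{span}(y,A_{S_t})$. Store the projection of each evaluated column and update it when the column is next needed. This costs $O(nK)$ per column over the entire run. The bases, residuals and final coefficients cost $O(nK^2)$, and sorting costs $\tilde O(mk)$.

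It remains to bound the cost of the queries. Since $\hat\kappa\le\kappa$, Lemma 2 gives $R_2$. Also $\hat\kappa\le\max_j\rho_j$. By (3), the product of $1+\hat\kappa^2$ over all but the last iteration of an epoch is at most $4$, so the corresponding sum of $\hat\kappa^2$ is at most $3$. Therefore
$$\sum_i\min\{n,\epsilon_i^{-2}\}=O\big(k\lambda^{-4}+En+E(\tau\lambda)^{-2}\big),$$
which gives $R_1$. ∎

## 4 Performance Analysis on Noisy Data

We now show that there are few contenders when $\tau$ is slightly smaller than $n^{-1/2}$.

### 4.1 Lemmas

The first lemma says that if independent Gaussian vectors all avoid a set, then few of them lie in a small translate of it. The set and the means are arbitrary.

**Lemma 4.** *Consider at most $m$ independent Gaussian vectors $a_j$ with covariance $\sigma^2I/n$. Let $u$ be a unit vector and $h=\sigma/(2\sqrt{n\log m})$. Let $X,Z\subset\mathbb R^n$ be Borel sets with $\Pr\{a_j\in Z\}\le2/m$ for all $j$, and put $Y=(X+hu)\cup(X-hu)\cup Z$. Then*
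$$\Pr\{\text{no }a_j\text{ is in }X\text{ and at least }N\text{ are in }Y\}\le3(6/7)^N.$$

*Proof.* See Appendix B.

In the second lemma, one noise vector drives all the scores, which may be strongly correlated.

**Lemma 5.** *Let $N=2\lceil20K\log m\rceil$. Consider between $L+N$ and $m$ vectors $v_j$ of norm at most one, such that $\|\sum_jc_jv_j\|\ge\gamma\|c\|$ for every $2N$-sparse $c$. Let $y=y_0+\nu$, with $y_0$ fixed and $\nu\sim\mathcal N(0,\sigma^2I)$. Let $Z_{(i)}$ be the $i$-th largest of the numbers $|v_j^\top y|$. Let $\mathcal G$ be the event that*
$$|\nu^\top w|\le5\sigma\sqrt{N\log m}\,\|w\|$$
*for every linear combination $w$ of at most $N$ of the $v_j$. Then*
$$\Pr\Big\{\mathcal G\ \text{ and }\ Z_{(L)}-Z_{(L+N)}\le\frac{\sigma\gamma^2}{8000\log^2m}\Big\}\le e^{-N/4}.$$

*Proof.* See Appendix C.

### 4.2 Noisy dictionaries

Suppose that
$$a_j=\ell_jf+\bar a_j+\sigma g_j,\qquad \|\bar a_j\|\le\tfrac12,\quad 0<\sigma\le\tfrac14,\quad |\ell_j|\le M-1, \tag{5}$$
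where the $g_j\sim\mathcal N(0,I/n)$ are independent and the $\bar a_j$ and $\ell_j$ are fixed but otherwise arbitrary. In this subsection $\tilde O$ also hides a factor $\log(M/\sigma)$.

**Theorem 6.** *Assume (5) and $n\ge64\log m$. Fix $s\ge0$, and let $\nu$ be any vector independent of the $g_j$. Set*
$$\tau=\frac{\sigma}{62\sqrt{n\log m}},\qquad\lambda=\frac\sigma4,\qquad\kappa=\infty.$$
*With high probability over the dictionary, simultaneously for all $s$-sparse $x$, the run on $y=Ax+\nu$ satisfies*
$$\Big|\bigcup_t\mathcal C_t\Big|=O\big(E(K+s)\log(mM/\sigma)\big). \tag{6}$$
*For each such input, Algorithm 1 computes the exact output, with high probability, at cost*
$$\tilde O\big(E\,[\,mn\sigma^{-2}+nK(K+s)\,]\big)\quad\text{for GOMP},$$
$$\tilde O\big(E\,[\,\mu mn\sigma^{-4}+nK(K+s)\,]\big)\quad\text{for AOLS}.$$

*Proof.* Condition on $\nu$. With high probability all $\|g_j\|\le2$, so $\|b_j\|\le1$ and $\|a_j\|\le M$. By Theorem 3 it suffices to prove (6). We describe each epoch by a label from a finite list and apply Lemma 4 to each label.

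*Describing an epoch.* Consider any $x$ and an epoch starting at $e$. Let $T$ consist of the support of $x$ and all indices selected during the run, so $|T|\le K+s$. The unit vector $u=r_e/\|r_e\|$ lies in $\operatorname{span}(\nu,A_T)$. By (2), throughout the epoch $P_t^\perp u$ is parallel to $r_t$ and has norm at least $1/2$.

Put $\Theta=2M/\lambda$ and $\xi=\tau/(13M\Theta)$. Take a $\xi$-net of the unit sphere of $\operatorname{span}(\nu,A_T)$ with at most $(3/\xi)^{K+s+1}$ points. We obtain it by mapping a fixed net through the Gram–Schmidt basis, so it depends only on $\nu$ and $A_T$. Let $u'$ be a net point within $\xi$ of $u$. Then
$$\|P_t^\perp u'\|\ge1/3\quad\text{throughout the epoch}, \tag{7}$$
and $q_t=P_t^\perp u'/\|P_t^\perp u'\|$ is within $4\xi$ of $r_t/\|r_t\|$. Define
$$\alpha_t'(a)=|a^\top q_t|,\qquad\beta_t'(a)=\|(P_t^\perp-q_tq_t^\top)a\|=\operatorname{dist}\big(a,\operatorname{span}(u',A_{S_t})\big),$$
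with $\beta_t'=1$ for GOMP. For every column,
$$|\alpha_t'(a_j)-\alpha_j|\le4\xi M,\qquad|\beta_t'(a_j)-\beta_j|\le8\xi M\le\lambda. \tag{8}$$

Call $t$ *active* if $\theta_t\le\Theta$. For active $t$, round $\theta_t$ down to a multiple $\theta_t'$ of $\xi$, and put $F_t=\alpha_t'-\theta_t'\beta_t'$. By (8),
$$|F_t(a_j)-(\alpha_j-\theta_t\beta_j)|\le4\xi M+8\xi M\Theta+\xi M\le\tau. \tag{9}$$

The label records $T$, the nested sets $S_t\subset T$ of the epoch, the index of $u'$ in the net, and the active times with their values $\theta_t'$. The logarithm of the number of labels is $O((K+s)\log(mM/\sigma))$.

*A fixed label.* Fix a label and condition on $A_T$. Discard the label if (7) fails. The functions above are now fixed, and the columns outside $T$ are still independent Gaussians. Let
$$X=\{a:F_t(a)>\tau\text{ for some active }t\},\qquad Z=\{a:\beta_t'(a)<2\lambda\text{ for some }t\}.$$
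For GOMP, $Z$ is empty. For AOLS, $\beta_t'$ is the distance to a subspace of codimension $d\ge n/2$. Anderson's inequality [22] says that translating a centered Gaussian cannot increase the probability of a symmetric convex set. Hence, for $j\notin T$,
$$\Pr\{\beta_t'(a_j)<\sigma/2\}\le\Pr\{\chi_d^2\le d/2\}\le\exp(-n/32)\le m^{-2},$$
and so $\Pr\{a_j\in Z\}\le1/m$.

Form $Y$ as in Lemma 4, with direction $u'$ and $h=31\tau$. Suppose $F_t(a)\ge-9\tau$ for an active $t$. Add $\pm hu'$ to $a$, using the sign of $a^\top q_t$. This leaves $\beta_t'$ unchanged and increases $\alpha_t'$ by $h\|P_t^\perp u'\|>10\tau$. The translated vector is in $X$, so $a\in Y$. The same direction $u'$ works for every iteration of the epoch.

Now take $N_0=C(K+s)\log(mM/\sigma)$ with $C$ a large constant. By Lemma 4 and a union bound, with high probability every label has the following property: if no column outside $T$ is in $X$, then fewer than $N_0$ of them are in $Y$.

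*The label of an actual epoch.* Columns outside $T$ are never selected, so they satisfy $\alpha_j\le\theta_t\beta_j$ at active times. By (9), none is in $X$. Let $j\notin T$ be a contender at time $t$. If $\beta_j<\lambda$, then $a_j\in Z$ by (8). Otherwise $\alpha_j+8\tau\ge\theta_t\beta_j\ge\theta_t\lambda$. This forces $t$ to be active, and (9) gives $F_t(a_j)\ge-9\tau$. In both cases $a_j\in Y$. Each epoch therefore has at most $N_0+K+s$ contenders, which proves (6). ∎

*Remark 1.* Taking $s=n$ covers every $y\in\mathbb R^n$, even one chosen after seeing the perturbed dictionary. The hybrid dictionaries of [1] correspond to $f=\mathbf 1/\sqrt n$, $\bar a_j=0$ and $\sigma=1/4$, after conditioning on the loadings $\ell_j$. Their subsequent column normalization has no effect on AOLS.

**Corollary 6.1.** *Let $A$ have independent $\mathcal N(0,1/n)$ entries, with $n\ge64\log m$. The conclusion of Theorem 6 holds for both GOMP and AOLS with cost $\tilde O(E[mn+nK(K+s)])$, using only classical matrix multiplication.*

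*Proof.* Rescale so that (5) holds with $\sigma=1/4$ and zero means. For AOLS, use $\kappa=16\sqrt{\log m/n}$. In the preceding proof, enlarge $Z$ by the vectors with $\alpha_t'(a)>\kappa\lambda/2=2\sigma\sqrt{\log m/n}$ for some $t$. A Gaussian tail bound shows that this adds at most $1/m$ to its probability. By (8), the enlarged set contains every column with $\beta_j\ge\lambda$ and $\alpha_j>\kappa\beta_j$. Thus (6) still holds. Since $\kappa/\tau=O(\log m)$, we have $R_2=\tilde O(mK)$. ∎

### 4.3 Noisy measurements

We now let the dictionary be deterministic, with unit-norm columns and $f=0$. Let $N=2\lceil20K\log m\rceil$, and assume $3N\le n$.

**Theorem 7.** *Suppose every submatrix of $3N$ columns of $A$ has smallest singular value at least $\gamma>0$. Let $y=y_0+\nu$, where $y_0$ is any fixed vector, $\nu\sim\mathcal N(0,\sigma^2I)$ and $\sigma>0$. Put $\mathrm{SNR}=\|y_0\|^2/(n\sigma^2)$. Set*
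$$\tau_0=\frac{\gamma^3}{64000\log^2m},\qquad\tau=\frac{\sigma\tau_0}{\|y\|},\qquad\lambda=\frac\gamma2,\qquad\kappa=\infty.$$
*With high probability, Algorithm 1 computes the exact output at cost*
$$\tilde O\big(\gamma^{-6}Emn(1+\mathrm{SNR})+nK^2\big)\quad\text{for GOMP},$$
$$\tilde O\big(\gamma^{-8}\mu Emn(1+\mathrm{SNR})+nK^3\big)\quad\text{for AOLS}.$$

*Proof.* For a set $S$ with $|S|<K$, let $P_S^\perp$ project onto the complement of the span of $A_S$. For $j\notin S$, put $v_j=P_S^\perp a_j$ for GOMP and $v_j=P_S^\perp a_j/\|P_S^\perp a_j\|$ for AOLS. The singular value assumption gives $\|P_S^\perp Ac\|\ge\gamma\|c\|$ for every $2N$-sparse $c$ supported outside $S$. Normalization only lengthens the vectors, so both families satisfy the hypothesis of Lemma 5.

The projection of $\nu$ onto the span of $2N$ fixed columns has norm greater than $\sigma(\sqrt{2N}+3\sqrt{N\log m})$ with probability at most $m^{-4.5N}$. There are at most $m^{2N}$ such spans. Thus, with high probability, the event $\mathcal G$ holds for all $S$ at once. Since $m^Ke^{-N/4}\le m^{-9}$, Lemma 5 shows that with high probability, for every $S$,
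$$\#\{j:\ |v_j^\top y|\ge Z_{(L)}-8\sigma\tau_0/\gamma\}<L+N. \tag{10}$$

Take $S=S_t$ and consider a column with $\beta_j\ge\lambda$ and $\alpha_j+8\tau\ge\theta_t\beta_j$. For GOMP, $|v_j^\top y|=\|r_t\|\alpha_j$. For AOLS,
$$|v_j^\top y|=\|r_t\|\,\alpha_j\big/\sqrt{\alpha_j^2+\beta_j^2}.$$
Since $\alpha_j^2+\beta_j^2\ge\gamma^2$, increasing $\alpha_j$ by $8\tau$ increases either expression by at most $8\tau\|r_t\|/\gamma$. That increase brings it to at least $Z_{(L)}$. So the column is counted in (10) whenever
$$\tau\|r_t\|\le\sigma\tau_0, \tag{11}$$
which holds by the choice of $\tau$.

At most one unselected column has $\beta_j<\lambda$. If there were two, some combination of their projections under $P_t^\perp$, with a unit coefficient vector, would be orthogonal to $r_t$. Its norm would be at most $\sqrt2\lambda<\gamma$, a contradiction.

Hence $|\mathcal C_t|\le L+N$. With high probability $\|\nu\|\le2\sigma\sqrt n$, so $\tau^{-2}=\tilde O(\gamma^{-6}n(1+\mathrm{SNR}))$. Theorem 3 with $R=R_1$ completes the proof. ∎

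Under a two-sided restricted isometry condition, both the SNR factor and fast matrix multiplication can be dropped.

**Corollary 7.1.** *Let $L=1$, let $\gamma>0$ be constant, and let $m$ be sufficiently large in terms of $\gamma$. Suppose every submatrix of $3N$ columns has all its singular values in $[\gamma,2]$. Let $y=Ax+\nu$, where $x$ is fixed and $k$-sparse, $\nu\sim\mathcal N(0,\sigma^2I)$, and $\sigma\ge0$ is arbitrary. With high probability, Algorithm 1 computes the exact output of OMP at cost $\tilde O(Emn+nk^2)$ and of OLS at cost $\tilde O(Emn+nk^3)$, using only classical matrix multiplication.*

*Proof.* Take $\tau=\tau_0/(4\sqrt n)$ and $\lambda=\gamma/2$. For OLS take $\kappa=k^{-1/2}$, so that $R_2=\tilde O(mn)$. It suffices to show $|\mathcal C_t|=O(N)$.

Call a column *large* if $\alpha_j\ge\gamma^2/(12\sqrt k)$. Any $3N$ columns have $\sum\alpha_j^2\le4$, and $576k/\gamma^4<3N$. Hence at most $576k/\gamma^4$ columns are large. As before, at most one column has $\beta_j<\lambda$. Every other column with $\alpha_j>\kappa\beta_j$ is large. It remains to count the columns with $\beta_j\ge\lambda$ that satisfy the last condition in (4).

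If $\|r_t\|\le2\|\nu\|$, then $\sigma>0$. On the event $\|\nu\|\le2\sigma\sqrt n$, condition (11) holds, and (10) bounds the count.

Otherwise $r_t^\top Ax\ge\|r_t\|^2/2$, while
$$\gamma\|x_{S_t^c}\|\le\|P_t^\perp Ax\|\le\tfrac32\|r_t\|.$$
Since $r_t^\top Ax\le\|r_t\|\sqrt k\,\|x_{S_t^c}\|\max_j\alpha_j$ and all $\beta_j\le1$, we obtain $\theta_t\ge\max_j\alpha_j\ge\gamma/(3\sqrt k)$. Each column being counted then has $\alpha_j\ge\gamma^2/(6\sqrt k)-8\tau$ and is large. ∎

## 5 Worst-Case Inputs

Without noise, all scores can be close to one another, and the exact selections can encode a graph problem.

**Theorem 8.** *Given a tripartite graph with parts of sizes $p,p,m_0$, where $m_0\ge p$ and $p$ is sufficiently large, one can construct in $O(pm_0)$ operations an instance with*
$$n=3p+2,\qquad m=m_0+p,\qquad k=p,\qquad L=1,\qquad E=O(\log p),$$
*such that the support returned by OMP, or by OLS, reveals whether the graph has a triangle. This remains true if $y$ and every column are perturbed by vectors of norm at most $p^{-14}$.*

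*Consequently, suppose that for some $c\ge1$ and $\delta\in(0,1]$, either support can be computed in $O(mn^{2-\delta})$ operations on these instances when $m=\Theta(n^c)$. Then triangles in $V$-vertex graphs can be detected in $\tilde O(V^{3-\delta/c})$ operations.*

*Proof.* Call the parts $I=\{1,\dots,p\}$, $W$ and $J$. Let $\chi_W$ and $\chi_I$ denote indicator vectors of neighborhoods in $W$ and $I$, and let $\mathbf e_i$ be the standard basis of $\mathbb R^p$. For $i\in I$ and $j\in J$, consider
$$\big(2\chi_W(i),\ 2p\,\mathbf e_i,\ -2p-1\big)\quad\text{and}\quad\big(\chi_W(j),\ \chi_I(j),\ 1\big).$$
Their inner product is at least $1$ if $i$ and $j$ lie in a common triangle, and at most $-1$ otherwise. Normalize them to unit vectors $v_i$ and $z_j$. For large $p$ we have $|v_i^\top z_j|\ge p^{-2}$.

Put $v_{p+1}=0$ and $\gamma_i=1+(p-i)p^{-10}$. In $\mathbb R^p\oplus\mathbb R\oplus\mathbb R^{2p+1}$, take
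$$y=\big((\gamma_i)_{i\le p},\ \sqrt2,\ p^{-6}v_1\big)$$
and the columns
$$d_i=\big(\mathbf e_i,\ 0,\ p^{-6}(v_i-v_{i+1})\big)\ \ (i\in I),\qquad a_j=(0,\ 1,\ z_j)/\sqrt2\ \ (j\in J).$$
Use $r_{\min}=1$, which gives $E=O(\log p)$.

Suppose exactly $d_1,\dots,d_{i-1}$ have been selected. The last block of $\tilde r=y-\sum_{l<i}\gamma_ld_l$ is $p^{-6}v_i+O(p^{-14})$, and $\tilde r^\top d_l=O(p^{-12})$ for $l<i$. The selected matrix has singular values at least one. Hence the residual is within $O(p^{-11})$ of $\tilde r$, and its norm exceeds $r_{\min}$.

Each unselected column has inner product $O(p^{-6})$ with each selected one, so its projected norm is $1+O(p^{-11})$. Up to $O(p^{-11})$, the scores of both OMP and OLS are therefore
$$1+(p-l)p^{-10}\ \text{ for }d_l\ (l\ge i),\qquad 1+p^{-6}v_i^\top z_j/\sqrt2\ \text{ for }a_j.$$
The next selection is some $a_j$ if $i$ lies in a triangle, and is $d_i$ otherwise. Thus the output contains some $a_j$ exactly when the graph has a triangle. The stated perturbations change the projections by $O(p^{-13.5})$ and the scores by $O(p^{-13})$, so the conclusion is unaffected.

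For a graph on $V$ vertices, take $p=\lceil V^{1/c}\rceil$ and split the vertices into blocks of size $p$, padding with isolated vertices. Let $I$ and $W$ range over copies of all pairs of blocks, and let $J$ be a copy of the vertex set. This gives $O(V^2/p^2)$ instances, each costing $O(Vp^{2-\delta})$. A randomized algorithm is repeated $O(\log V)$ times on each. ∎

*Remark 2.* The combinatorial Boolean matrix multiplication conjecture asserts, in an equivalent form, that triangle detection has no truly subcubic algorithm that avoids fast matrix multiplication [21]. Under this conjecture, such algorithms cannot improve the worst-case $O(mnk)$ bound of [1] by a polynomial factor when $k=\Theta(n)$. Nor can they replace the polynomial dependence on $1/\sigma$ in Theorem 6 by a polylogarithmic one. The reduction does not exclude better worst-case bounds that use fast matrix multiplication.

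## 6 Conclusions and Future Work

We have shown that the exact selections of OMP, OLS and their multiple-column variants do not require a full pass over the dictionary in every iteration. Orthogonality of the residual updates makes all scores cheap to track, and noise in the dictionary or the measurements leaves few of them to be computed exactly. For wide dictionaries and fixed noise parameters, the total cost is nearly or almost linear in the size of the input.

Three questions remain. Our bounds give no improvement when $m=O(K)$, because the term $nK^2$ then dominates. We do not know whether the factor $\mu$ is necessary for AOLS on general perturbed dictionaries. Finally, the analysis assumes exact arithmetic and does not optimize constants or logarithms, so numerical stability and practical performance are still to be studied.

## Appendices

### A Proofs of Lemmas 1 and 2

**Sketches.** We use the randomized Hadamard construction of [15]. For any dimension $n'\le m$ and any $\epsilon\in(0,1]$, there is a random matrix $\Phi$ with $\min\{n',\tilde O(\epsilon^{-2})\}$ rows, applicable to a vector in $\tilde O(n')$ operations, such that for fixed $u,v$,
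$$|\langle\Phi u,\Phi v\rangle-\langle u,v\rangle|\le\epsilon\|u\|\|v\| \tag{12}$$
with probability at least $1-m^{-10}$.

To see this, pad the dimension to a power of two $n_2$, and apply random signs followed by the orthogonal Hadamard transform. By Hoeffding's inequality, the coordinates of a transformed unit vector are $O(\sqrt{\log m/n_2})$ with the required probability. Sample $d$ coordinates uniformly and scale by $\sqrt{n_2/d}$. A second application of Hoeffding's inequality gives (12) with $d=\Theta(\epsilon^{-2}\log^3m)$. If $d\ge n'$, use the identity instead.

Draw two independent families $\Phi_\epsilon,\Phi_\epsilon'$ on $\mathbb R^n$, for $\epsilon=1,\frac12,\frac14,\dots$. Other accuracies are rounded down to this list, and accuracies at most $n^{-1/2}$ use the identity. Precompute the sketches of $B=[b_1,\dots,b_m]$ at total cost $\tilde O(mn)$.

The true run is a deterministic function of the input. We require (12) for all uses below, over all columns, pairs of iterations, basis vectors and accuracy levels. There are $\tilde O(m^4)$ such uses, and in each the vectors are independent of the sketch applied to them. All of them therefore hold with high probability, however the accuracies are later chosen.

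**Binary intervals.** For an integer $c\ge1$, let $c^-$ be $c$ with its lowest nonzero binary digit cleared. Put $D=\lceil\log_2(4k)\rceil$. For $c\le2k$, the chain $c,c^-,\dots$ reaches zero in at most $D$ steps. Intervals $(c^-,c]$ of equal length are disjoint, so each integer belongs to at most $D$ of these intervals.

**Proof of Lemma 1.** At the start $e$ of an epoch, compute $z_e=B^\top r_e$ exactly. At time $t=e+c$, put $t'=e+c^-$ and
$$z_t=z_{t'}+(\Phi_\epsilon B)^\top\Phi_\epsilon(r_t-r_{t'}),\qquad\epsilon=\frac{\tau\|r_e\|}{2D\|r_t-r_{t'}\|}.$$
If $r_t=r_{t'}$, take $z_t=z_{t'}$. Each link of the chain contributes an error of at most $\tau\|r_e\|/(2D)$ to each coordinate. Hence $\|z_t-B^\top r_t\|_\infty\le\tau\|r_t\|$, and we return
$$\hat\alpha_j=|w_jf^\top r_t+z_{t,j}|\big/\|r_t\|.$$

The step costs $\tilde O(m(1+\epsilon^{-2}))$. By (2) and the overlap bound, $\sum_t\|r_t-r_{t'}\|^2\le D\|r_e\|^2$ over the epoch. Thus $\sum_t\epsilon^{-2}\le4D^3\tau^{-2}$. Summing over the epochs proves the lemma. ∎

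**Proof of Lemma 2.** Let $\Pi$ project onto $\operatorname{span}(y,A_{S_t})$, and put $\Pi^\perp=I-\Pi$. We maintain nested orthonormal bases of these subspaces, together with $\Pi^\perp f$, at cost $O(nK^2)$. We have
$$\beta_j^2=w_j^2\|\Pi^\perp f\|^2+\|b_j\|^2+2w_jb_j^\top\Pi^\perp f-\|\Pi b_j\|^2. \tag{13}$$
The first two terms are known exactly. We estimate $b_j^\top\Pi^\perp f$ with $\Phi_\epsilon$, at cost $\tilde O(m\min\{n,\epsilon^{-2}\})$ for all $j$. It remains to estimate the last term to within $\epsilon$.

Round $\epsilon$ down to its level, treating all accuracies at most $n^{-1/2}$ as one exact level. Number the queries at each level separately, and let query zero have an empty basis and estimate zero. At query $c$, let $Q$ consist of the $q$ basis vectors added since query $c^-$. We add an estimate of $\|Q^\top b_j\|^2$ to the value stored at query $c^-$. Nothing is added if $q=0$.

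Put $\eta=\epsilon/(7D)$ and $\zeta=\min\{\eta,q^{-1/2}\}$. For $b=b_j$, define
$$v=(\Phi_\zeta Q)^\top\Phi_\zeta b,\qquad v'=(\Phi_\zeta'Q)^\top\Phi_\zeta'b.$$
Applying (12) to each basis vector gives $\|v\|,\|v'\|\le1+\zeta\sqrt q\le2$. Since $Qv$ is independent of $\Phi_\zeta'$,
$$|\langle v,v'\rangle-\langle Qv,b\rangle|\le2\zeta.$$
Moreover, $\langle Qv,b\rangle=\langle\Phi_\zeta QQ^\top b,\Phi_\zeta b\rangle$ is within $\zeta$ of $\|Q^\top b\|^2$. Draw a fresh sketch $\Psi$ of accuracy $\eta$ on $\mathbb R^q$, and use $\langle\Psi v,\Psi v'\rangle$ as the estimate. Its error is at most $3\zeta+4\eta\le\epsilon/D$. The accumulated error is therefore at most $\epsilon$.

The resulting estimate of (13) has error at most the known quantity
$$\epsilon\big(1+2|w_j|\,\|\Pi^\perp f\|\big)\le\epsilon(3+2\beta_j),$$
where we used $|w_j|\|\Pi^\perp f\|\le\beta_j+1$. Add and subtract this known quantity, truncate at zero, and take square roots to obtain $\beta_j^\pm$. For $\lambda\le\min\{1,\beta_j\}$,
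$$|\beta_j^\pm-\beta_j|\le2\epsilon(3+2\beta_j)/\beta_j\le10\epsilon/\lambda.$$

For the cost, form $\Psi(\Phi_\zeta Q)^\top$ in $\tilde O(nq)$ operations and multiply it by the stored matrix $\Phi_\zeta B$. Do the same for the second family. These are $p\times d$ by $d\times m$ products, with
$$p=\min\{q,\tilde O(\epsilon^{-2})\},\qquad d=\min\{n,\tilde O(q+\epsilon^{-2})\}.$$
Splitting the inner dimension into blocks of size $p$ gives cost $\tilde O(\mu m(q+\min\{n,\epsilon^{-2}\}))$. Classical multiplication costs $O(pdm)=\tilde O(mq\epsilon^{-2})$. At each of the $O(\log n)$ levels, the overlap bound gives $\sum q\le D(K+1)$. Summing over the queries proves both cost bounds. ∎

### B Proof of Lemma 4

Put $p_j=\Pr\{a_j\in X\}$ and $\eta=h\sqrt n/\sigma=1/(2\sqrt{\log m})$. Translating $a_j$ by $hu$ multiplies its density by $\exp(\eta G-\eta^2/2)$, where $G$ is its standardized coordinate along $u$. Splitting according to whether $G\le1/\eta$ gives
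$$\Pr\{a_j+hu\in X\}\le3p_j+\exp\big(-(1/\eta-\eta)^2/2\big)\le3p_j+1/m.$$
The same bound holds for $-u$, so $\Pr\{a_j\in Y\}\le6p_j+4/m$. Consequently,
$$\mathbb E\Big[\mathbf 1\{a_j\notin X\}\,(7/6)^{\mathbf 1\{a_j\in Y\}}\Big]\le1-p_j+\tfrac16\Pr\{a_j\in Y\}\le1+\tfrac1m.$$
By independence, the product of these random variables has expectation at most $3$. On the event in the lemma, the product is at least $(7/6)^N$. Markov's inequality completes the proof. ∎

### C Proof of Lemma 5

Many near-ties produce exponentially many nearly optimal signed subsets. We assign a small translation of the noise to each subset and show that the translated events overlap very little.

Rescale so that $\sigma=1$. Put
$$\Delta=\frac{\gamma^2}{8000\log^2m},\qquad h=\frac1{400\log m},\qquad q=L+N/2\le N.$$
Let $\mathcal E$ be the event in the lemma, and let $V$ have columns $v_j$. Let $\Sigma$ be the set of vectors with exactly $q$ nonzero entries, each equal to $\pm1$. Call $c\in\Sigma$ *nearly optimal* at $\nu$ if
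$$\langle Vc,y_0+\nu\rangle\ge\max_{c'\in\Sigma}\langle Vc',y_0+\nu\rangle-N\Delta/2.$$
Let $\mathcal A_c$ be the set of $\nu\in\mathcal G$ at which this holds.

On $\mathcal E$, take the top $L$ indices and any $N/2$ of the next $N$, with the signs of $v_j^\top y$. Each such choice is nearly optimal. Hence
$$\frac{2^N}{N+1}\Pr\{\mathcal E\}\le\binom N{N/2}\Pr\{\mathcal E\}\le\sum_{c\in\Sigma}\Pr\{\mathcal A_c\}. \tag{14}$$

*The translations.* Let $p=\lfloor N/(20\log m)\rfloor\ge N/(40\log m)$. Following Maurey [18], average $p$ independent copies of $qc_Jv_J$, where $J$ is uniform on the support of $c$. The average has mean $Vc$ and mean squared error at most $q^2/p$. We may therefore fix one outcome $w_c$ with
$$\|Vc-w_c\|^2\le40N\log m.$$
As $c$ varies, $w_c$ takes at most $(2m)^p\le e^{N/10}$ values.

Put $d_c=h(Vc-w_c)$, which is a combination of at most $N$ of the $v_j$. For $\nu\in\mathcal G$,
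$$|\nu^\top d_c|+\tfrac12\|d_c\|^2\le5\sqrt{40}\,hN\log m+20h^2N\log m\le N/10.$$
Comparing the Gaussian densities at $\nu$ and $\nu+d_c$ gives
$$\Pr\{\mathcal A_c\}\le e^{N/10}\Pr\{\mathcal A_c+d_c\}. \tag{15}$$

*Their overlap.* Suppose $\nu+d_c=\nu'+d_{c'}$, where $\nu\in\mathcal A_c$, $\nu'\in\mathcal A_{c'}$ and $w_c=w_{c'}$. Then $\nu-\nu'=-hV(c-c')$. Adding the two near-optimality inequalities gives
$$\langle V(c-c'),\nu-\nu'\rangle\ge-N\Delta.$$
Since $c-c'$ is $2N$-sparse, it follows that $h\gamma^2\|c-c'\|^2\le N\Delta$. Thus $c$ and $c'$ differ in at most $N/(20\log m)$ positions. For a given $c$, there are at most
$$(2m+1)^{N/(20\log m)}\le e^{N/10}$$
such vectors $c'$. Accounting for the possible values of $w_c$, no point lies in more than $e^{N/5}$ of the sets $\mathcal A_c+d_c$. Their probabilities therefore sum to at most $e^{N/5}$.

Combining this with (14) and (15),
$$\Pr\{\mathcal E\}\le(N+1)2^{-N}e^{3N/10}\le e^{-N/4},$$
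because $N\ge40$. ∎
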